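# Convex Regression Games: A Causal Majority Threshold for Out-of-Distribution Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahuja, Shanmugam and Dhurandhar [1] showed that confining two competing environments to an $\ell_\infty$ ball gives a Nash equilibrium closer to the causal predictor than empirical risk minimization (ERM). In this work, we ask how much can be gained by replacing the ball with an arbitrary convex constraint or penalty. Take $n$ standardized, uncorrelated features, each causal with probability $\pi$, and worst-case coefficients. The $\ell_\infty$ ball has squared error $\Theta(n)$. We prove that the optimal squared error is $\Theta(1)$ for $\pi>1/2$, $\Theta(\sqrt n)$ for $\pi=1/2$, and $\Theta(n)$ for $\pi<1/2$. For $\pi\le 1-1/\sqrt2$ it is exactly $n\pi(1-\pi)$, which rescaled ERM attains. We also characterize the families of causal sets that one game can recover. For every $n\ge 2p$, the largest such family of $p$-element sets has exactly $\frac1{p+1}\binom{2p}{p}$ members. Our constructions work for every gap between the environments. Our lower bounds hold for sufficiently small gaps, uniformly over all games.

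## 1 Introduction

A model fitted to records from two hospitals may rely on a measurement whose link to the outcome differs between them. Such a model can fail at a third hospital. Invariant risk minimization (IRM) [3] tries to prevent this by keeping only the relationships on which the training environments agree.

IRM games [2] pursue this goal through competition: each environment controls one summand of a shared predictor and minimizes its own risk. For linear regression, this game has no equilibrium when the environments disagree. The remedy in [1] is to confine each player to an $\ell_\infty$ ball. The equilibrium then deletes coefficients whose sign changes across environments, and keeps the smaller of the two values for all others. This improves on ERM, but a spurious coefficient that moves from $1$ to $0.8$ survives at $0.8$. The experiments in [1] also try two convex penalties, and both do worse than the ball. This leaves open whether the remaining error is due to the ball or to the game itself.

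In this work, we show that the answer depends on whether causal features form a majority. If they do, we construct a polytope whose equilibrium removes all but $O(1)$ spurious features on average, with no sign changes needed. If they are a minority, no convex constraint or penalty improves on the ball by more than a constant factor in the worst case. Both results come from a correspondence between games and decision trees, in which removing one spurious feature uses up one causal feature that has already been found.

## 2 Related Work

IRM builds on invariant causal prediction [13]. Failure modes of its objective appear in [10, 16], and the game formulation is adapted to federated learning in [9]. Gu et al. [8] prove that finding invariant linear predictors is NP-hard, and Zhou et al. [17] give a conditional computational barrier. Our instances are computationally trivial, since comparing two least squares solutions reveals the causal set. Our lower bounds concern what an equilibrium can express. They do not apply to methods, such as that of [8], whose penalty is computed from both environments. For the same reason, our threshold differs from the majority rule for invalid instruments [11], which is an identifiability condition. Celentano and Montanari [6] prove barriers for convex penalties in high-dimensional regression with one environment. We know of no earlier bound over all convex regression games.

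Related games appear in social choice. Average voting on an interval implements a generalized median [14], and the shape of the allowed set affects manipulation in higher dimensions [4].

Our proofs borrow three ideas. The first is bracket matching, as in Greene and Kleitman [7]. The second is a sequence of shrinking perturbations, as in the Borwein–Preiss variational principle [5]. The third is that each player verifies its equilibrium condition separately, which underlies message-space lower bounds [12].

## 3 Background, Problem Formulation, and Results

### 3.1 Linear Regression Games

Write $[n]=\{1,\dots,n\}$ and let $\|\cdot\|$ be the Euclidean norm. The vector $x_S$ is $x$ with the coordinates outside $S$ set to zero. Environment $e\in\{1,2\}$ has least squares solution $w_e^*\in\mathbb R^n$. Define
$$\mu=\tfrac12(w_1^*+w_2^*),\qquad \delta=\tfrac12(w_1^*-w_2^*).$$

**Assumption 1 (Standardized features).** In both environments the features have mean zero and identity covariance.

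The risk of $w$ in environment $e$ is then $\|w-w_e^*\|^2$ plus a constant, and equally weighted ERM returns $\mu$.

**Assumption 2 (Only spurious coefficients vary).** We have $w_1^*,w_2^*\in[-1,1]^n$. For a causal set $S\subseteq[n]$ and a gap $\theta\in(0,1/2)$, we have $\delta_i=0$ on $S$ and $|\delta_i|\ge\theta$ off $S$.

We call such a pair an *$(S,\theta)$-instance*. Its ideal out-of-distribution predictor is $\mu_S$.

These instances lie in the confounder-only model of [1, Proposition 4]. Take independent $X_S\sim\mathcal N(0,2I)$ and $H,Z\sim\mathcal N(0,I)$. Set $X_{S^c}=H+Z$ and $Y=\langle\mu_S,X_S\rangle+2\langle (w_e^*)_{S^c},H\rangle+\text{noise}$. The covariance is $2I$, and the factor $2$ only rescales the risks.

### 3.2 Convex Regression Games

**Definition 1.** A *game* is a pair of proper, lower semicontinuous convex functions $\psi_1,\psi_2:\mathbb R^n\to\mathbb R\cup\{\infty\}$ with bounded domains. Player $e$ chooses $w_e$ to minimize
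$$\tfrac12\|w_1+w_2-w_e^*\|^2+\psi_e(w_e).$$

The constrained linear regression game (C-LRG) of [1] takes $\psi_e=0$ on an $\ell_\infty$ ball and $\infty$ outside it. Boundedness is only a convenience (Section 6.7).

For $w=(w_1,w_2)$, write $\bar w=w_1+w_2$ for the ensemble predictor and $u=w_1-w_2$. The following facts are standard. All proofs are in the Appendix.

**Proposition 1.** *The Nash equilibria are the minimizers of*
$$P_{\mu,\delta}(w)=\tfrac12\|\bar w\|^2+\psi_1(w_1)+\psi_2(w_2)-\langle\mu,\bar w\rangle-\langle\delta,u\rangle .$$
*They exist and share one ensemble predictor. Under alternating best responses, the ensemble predictor converges to it.*

Let $\operatorname{err}(S)$ be the supremum of the equilibrium error $\|\bar w-\mu_S\|$ over all $(S,\theta)$-instances. Let $S$ contain each feature independently with probability $\pi\in(0,1)$, and define
$$\mathcal E_n(\pi)=\sup_{\theta}\ \inf_{\psi_1,\psi_2}\ \mathbb E\big[\operatorname{err}(S)^2\big].$$

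**Remark.** The game is chosen after $\theta$. A fixed game must fail as $\theta\to0$, because its ensemble predictor is continuous in $\delta$. That argument gives no bound on $\mathcal E_n(\pi)$, since the designer may enlarge and reshape the strategy sets as $\theta$ shrinks.

### 3.3 From Decision Trees to Games

**Two features.** Suppose feature 1 is known to be causal. Confine both players to the rhombus with vertices $\pm(0,1)$ and $\pm M(L,1)$, where $M\gg L\gg1$. If feature 2 is causal, the players agree and $\bar w=\mu$. If it is spurious, they run to opposite tips. The rhombus is thin there, so $\bar w$ is nearly a multiple of $(L,1)$. It can fit $\mu_1$, but its second coordinate is almost zero. We now repeat this device adaptively.

A *decision tree* asks questions "is $i\in S$?", never repeating a feature on a path. Each answer is *causal* or *spurious*. Along the path of $S$ we keep a stack. A causal answer pushes its feature. A spurious answer pops the top feature if there is one.

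Let $D(S)$ be the set of features answered spurious while the stack was empty. Then $|D(S)|$ is the largest excess of spurious over causal answers in any prefix, including the empty one. The path is a *ballot path* if $D(S)=\emptyset$. A tree *separates* a family of sets if its members reach distinct leaves.

**Theorem 1.** *Let a decision tree separate a nonempty family $\mathcal F$. For all $\theta$ and all $\varepsilon>0$ there is a game with $\psi_1=\psi_2$ such that, on every $(S,\theta)$-instance with $S\in\mathcal F$,*
$$\|\bar w-\mu_S\|^2\le\|\mu_{D(S)}\|^2+\varepsilon .$$

The tree that asks $1,\dots,n$ in order separates all sets. Since ERM has squared error $\|\mu_{S^c}\|^2$, the resulting game is never worse than ERM by more than $\varepsilon$.

Theorem 1 uses both a constraint and a penalty. A constraint alone does almost as well. Define $D'(S)$ like $D(S)$ for the order $1,\dots,n$, except that nothing is pushed before the first spurious answer.

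**Proposition 2.** *For all $\theta$ and all $\varepsilon>0$ there is a centrally symmetric polytope such that confining both players to it gives $\|\bar w-\mu_S\|^2\le\|\mu_{D'(S)}\|^2+\varepsilon$ on every $(S,\theta)$-instance, for every $S$.*

### 3.4 From Games to Decision Trees

The next theorem is the source of all our lower bounds. In it, $y(\mu)$ represents the part of the ERM solution that the game removes.

**Theorem 2.** *Let $0<\kappa\le 11^{-n}/100$ and $\theta\le\kappa^{2n+3}$. Every game has a decision tree with the following property. Fix a leaf, and let $i_1,\dots,i_m$ be the features answered spurious on the way to it, in order. There are a map $y:[-1,1]^n\to\mathbb R^n$, vectors $\nu_1,\dots,\nu_m$ and numbers $c_1,\dots,c_m$, depending only on the leaf, such that:*

*(a) $\|y(\mu)-\mu_{S^c}\|\le\operatorname{err}(S)+\sqrt{18n\kappa}$ whenever $S$ reaches the leaf and $\|\mu\|_\infty\le1-4\kappa$.*

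*(b) $\|y(\mu)-y(\mu')\|^2\le\langle\mu-\mu',\,y(\mu)-y(\mu')\rangle$ for all $\mu,\mu'$.*

*(c) $|\langle\nu_k,y(\mu)\rangle-c_k|\le44n\kappa$ for all $k$ and $\mu$.*

*(d) For each $k\le m$, the matrix $(\nu_{j,i_l})_{j,l\le k}$ has least singular value at least $11^{-k}$. Moreover, $|\nu_{k,i}|\le2$ unless $i$ was answered causal before $i_k$ was asked.*

**Insights from Theorem 2.** By (a), an adversary can hide from the game everything that the tree does not ask. By (c) and (d), each spurious answer freezes $y$ in one more direction. The ideal map $\mu\mapsto\mu_{S^c}$ is frozen in only $|S|$ directions. So an accurate game can afford at most $|S|$ spurious answers.

### 3.5 Optimal Games

**Theorem 3.** *For every $n\ge1$:*

*(i) If $\pi>1/2$, then $\dfrac{1-\pi}{2500}\le\mathcal E_n(\pi)\le\dfrac{1-\pi}{2\pi-1}$.*

*(ii) If $\pi=1/2$, then $\sqrt n/14\le\mathcal E_n(\pi)\le\sqrt n$.*

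*(iii) If $\pi<1/2$, then*
$$n\min\Big\{\pi(1-\pi),\ \tfrac12-\pi\Big\}\le\mathcal E_n(\pi)\le\min\Big\{n\pi(1-\pi),\ n(1-2\pi)+\frac{\pi}{1-2\pi}\Big\}.$$

*In particular, $\mathcal E_n(\pi)=n\pi(1-\pi)$ for $\pi\le1-1/\sqrt2$.*

The predictor $\pi\mu$ ignores the environment labels and has expected squared error at most $n\pi(1-\pi)$. So when at most $29\%$ of the features are causal, no game improves on rescaled ERM under this criterion.

Call a nonempty family $\mathcal F$ *recoverable* if, for all $\theta$ and all $\varepsilon>0$, some game has $\operatorname{err}(S)\le\varepsilon$ for every $S\in\mathcal F$. Let $C_p=\frac1{p+1}\binom{2p}p$ be the Catalan number.

**Theorem 4.** *A family is recoverable if and only if some decision tree separates it and gives every member a ballot path. For $n\ge2p$, the largest recoverable family of $p$-element sets has exactly $C_p$ members.*

*Moreover, there is an absolute constant $C$ such that, for $\theta\le2^{-Cn^2}$, every game satisfies:*

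- *$\operatorname{err}(S)<50^{-p-1}$ for at most $C_p$ sets of size $p$;*
- *$\operatorname{err}(S)\le1/3$ for at most $\binom{2p}p$ sets of size $p$.*

These counts do not grow with $n$. With three causal features among a thousand, one game can recover five causal sets, but not six. As another example, suppose $k$ features are known to be causal and the other $q$ are unrestricted. A separating tree must ask about all $q$ on each member's path, so the family is recoverable exactly when $k\ge q$.

**Extensions.** Our lower bounds apply to any model containing our instances, including that of [1], which allows unequal variances. Our constructions need Assumption 1, or else each player must use the standardized loss $\|\bar w-w_e^*\|^2$, which it can compute from its own data. Section 6.7 shows that Theorem 1 fails otherwise.

## 4 Comparisons

Table 1 compares $\mathbb E[\operatorname{err}(S)^2]$ at a fixed gap for $\pi>1/2$. All entries are derived analytically.

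| Method | Expected squared error | $n=1000,\ \pi=3/4,\ \theta=0.1$ |
|---|---|---|
| ERM | $(1-\theta)^2(1-\pi)n$ | $202.5$ |
| C-LRG, radius at least 1 | $(1-2\theta)^2(1-\pi)n$ | $160$ |
| C-LRG, any radius | $\ge(1-2\theta)^2\pi(1-\pi)n$ | $\ge120$ |
| Proposition 2 | $\le1+\frac{1-\pi}{2\pi-1}+\varepsilon$ | $\le1.5+\varepsilon$ |
| Theorem 1 | $\le\frac{1-\pi}{2\pi-1}+\varepsilon$ | $\le0.5+\varepsilon$ |

*Table 1: ERM, the $\ell_\infty$ ball, and our constructions.*

The second row follows from the equilibrium formula in [1, Theorem 2], described in Section 1. For the third, take radius $R$, $w_1^*=\mathbf 1$ and $w_2^*=\mathbf 1-2\theta\mathbf 1_{S^c}$. The equilibrium has $\bar w_i=\min\{w_{2i}^*,2R\}$. With $c=\min\{1,2R\}$, the expected squared error per feature is at least
$$\pi(1-c)^2+(1-\pi)(1-2\theta)^2c^2\ge(1-2\theta)^2\pi(1-\pi).$$
The last two rows are proved in Section 6.5.

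## 5 Conclusion

In this work, we determined the order of the best error that convex regression games can achieve. The $\ell_\infty$ ball can be improved by a factor of order $n$ when causal features are a majority, and by at most a constant factor when they are a minority.

Three limitations remain. For $1-1/\sqrt2<\pi<1/2$, we determine the leading constant only within a factor of two. Our lower bounds need $\theta\le2^{-\Omega(n^2)}$, and we do not know the optimal error at a constant gap when $\pi\le1/2$. Finally, our constructions use exact population moments and very elongated sets. They show what equilibria can achieve, but we claim no sample complexity or convergence rate for them.

## 6 Appendix

In this section, we prove the results in the order stated. Superscripts and accents carry over from $w$ to $\bar w$ and $u$, and $\mathbf e_i$ is the $i$th basis vector. We often use the following fact. If $f(w)-\frac12\|\bar w\|^2$ is convex and $w^\circ$ minimizes $f$, then
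$$f(w)-f(w^\circ)\ge\tfrac12\|\bar w-\bar w^\circ\|^2.\tag{1}$$

### 6.1 Proposition 1

*Proof.* The equilibrium conditions are $w_e^*-\bar w\in\partial\psi_e(w_e)$ for $e=1,2$. Together they say $0\in\partial P_{\mu,\delta}(w)$. A minimizer exists because sublevel sets are compact, and $\bar w$ is unique by (1).

Each best response is a proximal map, hence continuous, and lowers $P_{\mu,\delta}$ by at least half its squared step length. So the steps tend to zero, and every limit point of the bounded sequence of iterates is an equilibrium. ∎

### 6.2 Theorem 1

*Proof.* Let $L\ge1$ be large. Put $M=24n^2L^{n+1}/\theta$ and $M_t=M^{n+1-t}$.

**The game.** Follow the path of a set $S'\in\mathcal F$. If step $t$ asks about $j$ while $k$ is on top of the stack, put $v_t=\mathbf e_j+L^t\mathbf e_k$. If the stack is empty, put $v_t=\mathbf e_j$. Thus $v_t$ depends only on the first $t-1$ answers.

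Let $U(S')$ be $S'$ minus the popped features. An *atom* of $S'$ is a point
$$a=\sum_tM_t\sigma_tv_t+b,\qquad\text{with price }\ \frac\theta2\sum_tM_t|\sigma_t|.$$
Here $\sigma_t=0$ at causal answers, $\sigma_t=\pm1$ at spurious answers, and $b\in[-1,1]^n$ is supported on $U(S')$.

Let $\psi(x)$ be the least average price of a convex combination of atoms equal to $x$, or $\infty$ if there is none. This function is even, convex and polyhedral. Set $\psi_1=\psi_2=\psi$.

**Deviating atoms are costly.** Fix an instance with $S\in\mathcal F$, and rename the features so that step $t$ of its path asks about feature $t$. From now on $v_t$ refers to this path. Stack entries lie in $S$, so $\langle\delta,v_t\rangle=\delta_t$.

Let $\sigma_t^*=\operatorname{sgn}\delta_t$ and $a^*=\sum_tM_t\sigma_t^*v_t$. The *payoff* of an atom $a$ is $\langle\delta,a\rangle$ minus its price.

An atom with signs $\sigma^*$ belongs to $S$, because the tree separates $\mathcal F$. It equals $a^*+b$ and has the same payoff as $a^*$. Any other atom first deviates from $\sigma^*$ at some step $t$, and then
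$$a-a^*=M_t(\sigma_t-\sigma_t^*)v_t+r,\qquad\|r\|_1\le5nL^nM_{t+1}.\tag{2}$$
On $\{0,\pm1\}$, the function $\sigma\mapsto\sigma\delta_t-\theta|\sigma|/2$ is maximized at $\sigma_t^*$, with margin at least $\theta/2$. So the payoff of this atom is lower by at least
$$\theta M_t/2-6nL^nM_{t+1}\ge\theta M_t/4.$$

Define $\operatorname{loss}(x)=\operatorname{payoff}(a^*)-\langle\delta,x\rangle+\psi(x)\ge0$. Up to a constant, $P_{\mu,\delta}$ equals
$$Q(w)=\tfrac12\|\bar w-\mu\|^2+\operatorname{loss}(w_1)+\operatorname{loss}(-w_2).$$

**Spurious coordinates vanish.** An equilibrium $w$ has $Q(w)\le Q(a^*,-a^*)\le n/2$. Write $w_1$ and $-w_2$ as cheapest combinations of atoms. Let $\lambda_t$ be their total weight on atoms that first deviate at step $t$. Then $\sum_t\lambda_tM_t\le2n/\theta$, and (2) gives
$$\bar w=\sum_t\alpha_tv_t+b+r,\qquad\sum_t|\alpha_t|\le\frac{4n}\theta,\qquad\|r\|_1\le\frac1L,\tag{3}$$
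with $b$ supported on $U(S)$.

Suppose step $t$ pops $k$. Then $k\notin U(S)$, no later $v_{t'}$ involves $k$, and each earlier one has $k$th entry at most $L^{t-1}$. Hence
$$L^t|\alpha_t|\le|\bar w_k|+1+4nL^{t-1}/\theta .$$
We have $|\bar w_k|\le1+\sqrt n$ and $\bar w_t=\alpha_t+r_t$, so $|\bar w_t|\le8n/(\theta L)$. A spurious feature $i$ that is never asked has $|\bar w_i|\le1/L$. Summing over $S^c\setminus D(S)$ gives
$$2Q(w)\ge\|\mu_{S^c\setminus D(S)}\|^2-16n^2/(\theta L).\tag{4}$$

**Causal coordinates are fitted.** For each step $t$ that pops a feature $k$, let $\beta_t=\mu_kL^{-t}$. Define
$$w_1'=a^*+\mu_{U(S)}+\sum_{\beta_t\sigma_t^*<0}\beta_tv_t,\qquad -w_2'=a^*-\sum_{\beta_t\sigma_t^*>0}\beta_tv_t .$$
Both are convex combinations of atoms of $S$, and these atoms all have the same price. So their losses sum to at most $n/L$. Also $\bar w'=\mu_S+\sum_t\beta_t\mathbf e_t$, and therefore $2Q(w')\le\|\mu_{S^c}\|^2+5n/L$. By (1) and (4),
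$$\|\bar w-\bar w'\|^2\le\|\mu_{D(S)}\|^2+21n^2/(\theta L).$$
Since $\|\bar w'-\mu_S\|\le n/L$, a sufficiently large $L$ completes the proof. ∎

### 6.3 Proposition 2

*Proof.* We let the first spurious coordinate play the role of the price. Use the atoms above for all sets, with the order $1,\dots,n$ and the modified stack. Take $M=24n^2L^{n+1}/\theta^2$ and $H_j=M^{2n+1-j}$.

In an atom whose first nonzero sign is at step $j$, replace the term $M_j\sigma_j\mathbf e_j$ by the *head*
$$\sigma_j\Big(H_j-\frac\theta2\sum_{t>j}M_t|\sigma_t|\Big)\mathbf e_j .$$
Drop all prices, and confine the players to the convex hull of these atoms. The hull is centrally symmetric and contains $[-1,1]^n$, so $\bar w=\mu$ when $S=[n]$.

Otherwise, let $h$ be the first spurious feature, and let $a^*$ be the atom with signs $\sigma^*$ and $b=0$. There are two kinds of deviation.

- *First deviation at $t>h$.* The head charges the old price of the later steps, multiplied by $|\delta_h|\in[\theta,1]$. The margin at step $t$ is at least $\theta^2/2$, so the atom loses at least $\theta^2M_t/4$. Equation (2) holds on the coordinates after $h$.
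- *First deviation at $t\le h$.* The head, if any, lies on a causal coordinate before $h$, has the wrong sign at $h$, or has size at most $H_h/M$. The other terms have total $\ell_1$ norm at most $3nL^nH_h/M$. So the atom loses at least $\theta H_h/2$. On the coordinates after $h$, the vector $a-a^*$ has $\ell_1$ norm at most $6nL^nH_h/M$.

Hence (3) holds on the coordinates after $h$, with $\theta^2$ in place of $\theta$. All popping and popped features lie there, so (4) follows with the same replacement. Changing signs after step $h$ leaves the head unchanged, so $w'$ is still feasible, with total loss at most $n/L$. The proof ends as before. ∎

### 6.4 Theorem 2

*Proof.* Put $\rho_k=\kappa^{2k-1}$.

**The tree.** Start with $f_0=P_{0,0}$, a minimizer $w^0$ of it, and $W_0=\emptyset$. We will define functions $f_k$ with minimizers $w^k$, and write $\Delta_k(w)=f_k(w)-f_k(w^k)$.

Suppose there have been $k-1$ spurious answers, and let $F$ be the set of features not yet asked. If $F=\emptyset$, stop. Otherwise compute
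$$G=\max_{i\in F,\ s=\pm1,\ w}\big\{\rho_k\,s\,(u-u^{k-1})_i-\Delta_{k-1}(w)\big\}.$$
If $G\le1$, stop. If not, choose a maximizing pair $(i,s)$, ask about $i$, and remove it from $F$.

After a causal answer nothing else changes. After a spurious answer, set $i_k=i$, $s_k=s$ and $W_k=W_{k-1}\cup\{i\}$. Let $w^k$ minimize $f_{k-1}-2\rho_ks_ku_{i_k}$, and define
$$f_k(w)=f_{k-1}(w)-2\rho_ks_ku_{i_k}+\kappa\rho_k\|(u-u^k)_{W_k}\|_\infty .$$
Then $w^k$ also minimizes $f_k$. By (1) and $\kappa\rho_k=\rho_{k+1}/\kappa$,
$$\Delta_k(w)\ge\tfrac12\|\bar w-\bar w^k\|^2,\qquad\Delta_k(w)\ge\frac{\rho_{k+1}}\kappa\|(u-u^k)_{W_k}\|_\infty .\tag{5}$$

Now fix a leaf with $m$ spurious answers.

**Part (d).** Fix $k\le m$, and abbreviate $\rho=\rho_k$, $i=i_k$, $s=s_k$. Let $F_k$ and $G_k>1$ be the values of $F$ and $G$ just before $i$ was asked. The set $N_k=F_k\cup W_{k-1}$ consists of the features not answered causal by then, and it contains $W_m$.

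We can write $f_m=f_{k-1}-2\rho su_i+\chi(u)$. Summing the geometrically decreasing coefficients in $\chi$ gives
$$|\chi(u)-\chi(u')|\le2\kappa\rho\,\|(u-u')_{N_k}\|_\infty .\tag{6}$$

Let $\hat w$ attain $G_k$ with the pair $(i,s)$, and put $\hat z=\hat u-u^{k-1}$. Maximality gives $\|\hat z_{F_k}\|_\infty=s\hat z_i$. Since $\Delta_{k-1}(\hat w)\le\rho s\hat z_i$, (5) gives $\|\hat z_{W_{k-1}}\|_\infty\le\kappa s\hat z_i$. By (6),
$$f_m(\hat w)-f_m(w^{k-1})\le\Delta_{k-1}(\hat w)-(2-2\kappa)\rho s\hat z_i\le-G_k .$$
Hence $\Delta_m(w^{k-1})\ge G_k$.

Put $z=u^m-u^{k-1}$ and $d_k=\|z_{N_k}\|_\infty$. Applying (6) to $w^m$ and $w^{k-1}$ gives
$$G_k+\Delta_{k-1}(w^m)\le\Delta_m(w^{k-1})+\Delta_{k-1}(w^m)\le2\rho|z_i|+2\kappa\rho d_k\le3\rho d_k .\tag{7}$$
Using $\rho\le\kappa$ and (5), we deduce
$$1\le3\kappa d_k,\qquad\Delta_m(w^{k-1})\le3\kappa d_k,\qquad\|z_{W_{k-1}}\|_\infty\le3\kappa d_k .\tag{8}$$
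In particular $d_k=\|z_{F_k}\|_\infty$, so the definition of $G_k$ gives $\rho d_k\le G_k+\Delta_{k-1}(w^m)$. With (7), this yields $|z_i|\ge d_k/4$.

Define
$$\nu_k=\frac{2(w_1^m-w_1^{k-1})}{d_k}=\frac{z+\bar w^m-\bar w^{k-1}}{d_k}.$$
By (5) and (8), $\|\bar w^m-\bar w^{k-1}\|\le\sqrt{6\kappa d_k}\le5\kappa d_k$. So the entries of $\nu_k$ have absolute value at most $2$ on $N_k$, at most $8\kappa$ on $W_{k-1}$, and at least $1/5$ at $i_k$.

Let $T$ be the upper triangular part of $(\nu_{j,i_l})_{j,l\le k}$. Every $\alpha\in\mathbb R^k$ satisfies
$$|\alpha_j|\le5\|T\alpha\|_\infty+10\sum_{l>j}|\alpha_l|.$$
Backward induction gives $\|T\alpha\|_\infty\ge2\cdot11^{-k}\|\alpha\|_1$. The entries below the diagonal change the left side by at most $8\kappa\|\alpha\|_1\le11^{-k}\|\alpha\|_1$. This proves (d).

**Parts (a) and (b).** Let $F$ be the set of unasked features at the leaf. For $\mu\in[-1,1]^n$ and $x$ supported on $F$ with $\|x\|_1\le\kappa\rho_{m+1}$, let $w^{\mu,x}$ minimize
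$$\Phi_{\mu,x}(w)=\Delta_m(w)-\langle\mu,\bar w-\bar w^m\rangle-\langle x,u-u^m\rangle .$$
The stopping rule gives $|\langle x,u-u^m\rangle|\le\kappa(1+\Delta_m)$. By (5), $|\langle\mu,\bar w-\bar w^m\rangle|\le n+\Delta_m/2$. Therefore
$$\Delta_m/4-2n\le\Phi_{\mu,x}\le2\Delta_m+2n .\tag{9}$$
Since $\Phi_{\mu,x}(w^m)=0$, we get $\Delta_m(w^{\mu,x})\le8n$.

Define $y(\mu)=\mu-\bar w^{\mu,0}$. Applying (1) twice gives
$$\|\bar w^{\mu,x}-\bar w^{\mu',0}\|^2\le\langle\mu-\mu',\bar w^{\mu,x}-\bar w^{\mu',0}\rangle+\langle x,u^{\mu,x}-u^{\mu',0}\rangle .$$
For $x=0$ this rearranges to (b). For $\mu'=\mu$ it gives
$$\|\bar w^{\mu,x}-\bar w^{\mu,0}\|^2\le2\kappa(1+8n)\le18n\kappa .\tag{10}$$

Next we show that $w^{\mu,x}$ is an equilibrium of the original game. Write $f_m=P_{0,0}+\varphi(u)$, where $\varphi$ is finite and convex. By the subdifferential sum rule, there is $\xi\in\partial\varphi(u^{\mu,x})$ such that $w^{\mu,x}$ minimizes $P_{\mu,\delta}$ with $\delta=x-\xi$.

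The vector $\xi$ is supported on $W_m$. Subgradients of $\|\cdot\|_\infty$ have $\ell_1$ norm at most one, so
$$|\delta_{i_k}|\ge2\rho_k-\sum_{l\ge k}\kappa\rho_l\ge\rho_k\ge\theta,\qquad\|\delta\|_1\le4\kappa .$$

If $S$ reaches the leaf, take $x=\theta\mathbf 1_{F\setminus S}$. This is allowed because $n\theta\le\kappa\rho_{n+1}$. When $\|\mu\|_\infty\le1-4\kappa$, the pair $(\mu+\delta,\mu-\delta)$ is then an $(S,\theta)$-instance. So $\|\bar w^{\mu,x}-\mu_S\|\le\operatorname{err}(S)$, and (10) gives (a).

**Part (c).** Take $w=w^{\mu,0}$, its vector $\delta=-\xi$, and $y=y(\mu)$. The equilibrium conditions are $y+\delta\in\partial\psi_1(w_1)$ and $y-\delta\in\partial\psi_2(w_2)$. Hence
$$B(w')=\psi_1(w_1')-\psi_1(w_1)-\langle y+\delta,\,w_1'-w_1\rangle\ge0 .$$
The difference $P_{\mu,\delta}(w')-P_{\mu,\delta}(w)$ is the sum of $B(w')$, the analogous nonnegative term for player 2, and $\frac12\|\bar w'-\bar w\|^2$. Since $\xi\in\partial\varphi(u)$, this difference is at most $\Phi_{\mu,0}(w')-\Phi_{\mu,0}(w)$. By (9),
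$$0\le B(w')\le2\Delta_m(w')+4n .$$
By (8), both $B(w^{k-1})$ and $B(w^m)$ therefore lie in $[0,18n\kappa d_k]$. Their difference is
$$\frac{d_k}2\big(\langle\nu_k,y+\delta\rangle-c_k\big),\qquad\text{where }c_k=\frac2{d_k}\big(\psi_1(w_1^m)-\psi_1(w_1^{k-1})\big).$$
The number $c_k$ does not depend on $\mu$. Finally, $\delta$ is supported on $W_m\subseteq N_k$, so $|\langle\nu_k,\delta\rangle|\le8\kappa$. This proves (c). ∎

### 6.5 Theorem 3

We begin with two lemmas about the tree of Theorem 2. Put
$$\tau=1-4\kappa,\qquad\zeta=\sqrt{18n\kappa}+44n^{3/2}11^n\kappa .$$
Neither depends on the game, and $\tau\to1$, $\zeta\to0$ as $\kappa\to0$.

**Lemma 1.** *Consider a leaf with $m$ spurious answers, $a$ causal answers and unasked set $F$. For every $\lambda\in[0,1]$,*
$$\mathbb E\big[(\operatorname{err}(S)+\zeta)^2\mid\text{leaf}\big]\ge\tau^2\Big(\lambda(m-a)+|F|\big[\pi(1-\pi)-(\lambda-(1-\pi)^2)_+\big]\Big).$$
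*Also, $(\operatorname{err}(S)+\zeta)^2\ge\tau^2(m-|S|)$ for every $S$ that reaches the leaf.*

*Proof.* Let $\Pi$ be the orthogonal projector onto the span of $\nu_1,\dots,\nu_m$. By (d), it has rank $m$. Let $y_0$ be the vector in this span with $\langle\nu_k,y_0\rangle=c_k$ for all $k$. By (c) and (d), $\|\Pi y(\mu)-y_0\|\le44n^{3/2}11^n\kappa$.

Set $\tilde y=y-\Pi y+y_0$, and draw $\mu$ uniformly from $\{\pm\tau\}^n$, independently of $S$. Then $\Pi\tilde y=y_0$, and (a) gives $\|\mu_{S^c}-\tilde y(\mu)\|\le\operatorname{err}(S)+\zeta$. For any diagonal matrix $J$,
$$\mathbb E_\mu\|J\mu-\tilde y(\mu)\|^2\ge\mathbb E_\mu\|\Pi J\mu-y_0\|^2\ge\tau^2\sum_i\Pi_{ii}J_{ii}^2\ge\tau^2\Big(\lambda m-\sum_i(\lambda-J_{ii}^2)_+\Big).\tag{11}$$
The last step uses $0\le\Pi_{ii}\le1$ and $\sum_i\Pi_{ii}=m$. Taking $J=\operatorname{diag}(\mathbf 1_{S^c})$ and $\lambda=1$ proves the second claim.

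For the first claim, let $J_{ii}=\Pr[i\notin S\mid\text{leaf}]$. This is $0$ at causal answers, $1$ at spurious answers, and $1-\pi$ on $F$. Since $\tilde y$ depends only on the leaf,
$$\mathbb E\big[\|\mu_{S^c}-\tilde y(\mu)\|^2\mid\text{leaf}\big]=\tau^2|F|\pi(1-\pi)+\mathbb E_\mu\|J\mu-\tilde y(\mu)\|^2 .$$
Now apply (11). ∎

**Lemma 2.** *Let $\kappa\le2^{-C'n}$ for a large absolute constant $C'$. If fewer than $k$ causal answers precede the $k$th spurious answer on the path of $S$, then $\operatorname{err}(S)\ge50^{-k}$.*

*Proof.* Choose a unit vector $\alpha\in\mathbb R^k$ such that $\nu=\sum_{j\le k}\alpha_j\nu_j$ vanishes on those causal features. By (d), $\|\nu\|_\infty\le2\sqrt k$ and $\|\nu_{S^c}\|\ge11^{-k}$.

Put $\mu=\nu/(4\sqrt k)$. By (b) and (c), $\|y(\mu)-y(-\mu)\|^2\le44n\kappa$. Applying (a) at $\mu$ and at $-\mu$ gives
$$\operatorname{err}(S)\ge\|\mu_{S^c}\|-8\sqrt{n\kappa}\ge44^{-k}-8\sqrt{n\kappa}\ge50^{-k}.\qquad∎$$

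*Proof of Theorem 3.* **Upper bounds.** Let $X_t=|[t]\setminus S|-|[t]\cap S|$. This is a random walk that steps up with probability $1-\pi$. Theorem 1, with the order $1,\dots,n$, gives
$$\mathcal E_n(\pi)\le\mathbb E|D(S)|=\mathbb E\max_{0\le t\le n}X_t .$$

- For $\pi>1/2$, the walk reaches level $j$ with probability at most $((1-\pi)/\pi)^j$. Summing over $j\ge1$ gives $(1-\pi)/(2\pi-1)$.
- For $\pi=1/2$, reflection gives $\mathbb E\max_tX_t\le\mathbb E|X_n|\le\sqrt n$.
- For $\pi<1/2$, write $\max_tX_t=X_n+\max_t(X_t-X_n)$ and apply the first case to the reversed walk. This gives $n(1-2\pi)+\pi/(1-2\pi)$.

Restarting the walk after the first spurious feature shows $\mathbb E|D'(S)|\le1+\mathbb E|D(S)|$, as used in Table 1.

Finally, take $\psi_e(x)=\frac{1-\pi}\pi\|x\|^2$ on a sufficiently large ball. Adding the two equilibrium conditions gives $\bar w=\pi\mu$. So $\operatorname{err}(S)^2\le(1-\pi)^2|S|+\pi^2|S^c|$, whose mean is $n\pi(1-\pi)$.

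**Lower bounds.** Take any game with $\theta=\kappa^{2n+3}$, and its tree. If $\mathbb E(\operatorname{err}(S)+\zeta)^2\ge\tau^2V$, then Minkowski's inequality gives
$$\big(\mathbb E\operatorname{err}(S)^2\big)^{1/2}\ge\tau\sqrt V-\zeta.$$
The corrections vanish uniformly over games as $\kappa\to0$, so it suffices to bound $V$.

(iii) Use Lemma 1 with $\lambda=1/2$. The square bracket equals $\min\{\pi(1-\pi),\frac12-\pi\}$. Each answer is spurious with probability $1-\pi$ given the past, so $\mathbb E[m-a]=(1-2\pi)\mathbb E[m+a]$. Since $m+a+|F|=n$, we may take $V=n\min\{\pi(1-\pi),\frac12-\pi\}$.

(ii) At each leaf, use the better of $\lambda=0$ and $\lambda=1/4$. The bound is $\frac{\tau^2}4(|F|+(m-a)_+)$, which is at least $\frac{\tau^2}4(X_n)_+$ for every $S$ at that leaf. By Hölder's inequality,
$$\mathbb E|X_n|\ge(\mathbb EX_n^2)^{3/2}/(\mathbb EX_n^4)^{1/2}\ge\sqrt{n/3}.$$
So we may take $V=\frac18\sqrt{n/3}\ge\sqrt n/14$.

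(i) If the tree asks nothing, Lemma 1 with $\lambda=0$ gives $V=n\pi(1-\pi)\ge(1-\pi)/2$. Otherwise, the first answer is spurious with probability $1-\pi$, and in that event Lemma 2 gives $\operatorname{err}(S)\ge1/50$. ∎

### 6.6 Theorem 4

*Proof.* By Theorem 1, a family separated along ballot paths is recoverable.

Conversely, let $\kappa=2^{-C'n}$ with $C'$ large, and let $\theta\le\kappa^{2n+3}$. Take any game and its tree. We record three facts.

1. *Sets with error at most $1/3$ reach distinct leaves.* If $S$ and $S'$ share a leaf and differ at $j$, then Theorem 2(a) at $\mu=\tau\mathbf e_j$ gives $\tau\le\operatorname{err}(S)+\operatorname{err}(S')+2\sqrt{18n\kappa}$.
2. *If $\operatorname{err}(S)\le1/3$, its path has at most $|S|$ spurious answers.* This follows from the second claim of Lemma 1.
3. *If $\operatorname{err}(S)<50^{-|S|-1}$, its path is a ballot path.* A first violation would occur at the $k$th spurious answer for some $k\le|S|+1$, contradicting Lemma 2.

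Facts 1 and 3 complete the characterization.

For the counts, view each path as a word in the letters "causal" and "spurious". No leaf's word is a prefix of another's, so distinct leaves have no common extension.

By Fact 2, the word of a $p$-element set with error at most $1/3$ extends to a word with exactly $p$ of each letter. There are $\binom{2p}p$ such words.

If the path is a ballot path, we append the missing causal letters first, and the extension remains a ballot word. There are $C_p$ ballot words with $p$ of each letter.

For $n\ge2p$, read each of these $C_p$ words as a subset of $[2p]$. The tree that asks $1,\dots,2p$ separates these sets along ballot paths, so the bound $C_p$ is attained. ∎

### 6.7 Extensions

**Unbounded domains.** Suppose $\psi_1,\psi_2$ may have unbounded domains, but every instance has an equilibrium. Restrict both to a ball of radius $R$. As $R\to\infty$, the restricted minimum of $P_{\mu,\delta}$ decreases pointwise to the unrestricted one.

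These minima are finite, concave and upper semicontinuous in $(\mu,\delta)$. Such a function is continuous on any polytope [15, Theorem 10.2], and the instances form a finite union of polytopes. By Dini's theorem the convergence is uniform. By (1), the ensemble predictors converge uniformly too. Hence the lower bounds of Theorems 3 and 4 cover these games.

**Unequal variances.** Let $\theta\le1/4$, and suppose a game has $\operatorname{err}(S)<1/2$ for some $S\ne[n]$. On the instance $w_1^*=\mathbf 1$, $w_2^*=\mathbf 1-2\theta\mathbf 1_{S^c}$, its equilibrium has $|\bar w_i|<1/2$ off $S$.

For each $i\notin S$, change $w_{2i}^*$ to $1$, and change the variance of feature $i$ in environment 2 to
$$\frac{1-2\theta-\bar w_i}{1-\bar w_i}\in(1-4\theta,\,1).$$
Both risk gradients at $\bar w$ are unchanged, so the same strategies remain an equilibrium. Every feature is now causal, and the squared error exceeds $|S^c|/4$. Thus the guarantee of Theorem 1 cannot hold for unstandardized risks with unequal variances.

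## References

[1] K. Ahuja, K. Shanmugam, A. Dhurandhar. Linear regression games: Convergence guarantees to approximate out-of-distribution solutions. arXiv:2010.15234, 2020.

[2] K. Ahuja, K. Shanmugam, K. R. Varshney, A. Dhurandhar. Invariant risk minimization games. ICML, 2020.

[3] M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

[4] J. P. Bailey, C. A. Tovey. The price of deception in spatial social choice. COMSOC, 2018.

[5] J. M. Borwein, D. Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Amer. Math. Soc.* 303, 1987.

[6] M. Celentano, A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. arXiv:1903.10603, 2019.

[7] C. Greene, D. J. Kleitman. Strong versions of Sperner's theorem. *J. Combin. Theory Ser. A* 20, 1976.

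[8] Y. Gu, C. Fang, Y. Xu, Z. Guo, J. Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.

[9] S. Gupta, K. Ahuja, M. Havaei, N. Chatterjee, Y. Bengio. FL Games: A federated learning framework for distribution shifts. arXiv:2205.11101, 2022.

[10] P. Kamath, A. Tangella, D. J. Sutherland, N. Srebro. Does invariant risk minimization capture invariance? arXiv:2101.01134, 2021.

[11] H. Kang, A. Zhang, T. T. Cai, D. S. Small. Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *J. Amer. Statist. Assoc.* 111, 2016.

[12] K. Mount, S. Reiter. The informational size of message spaces. *J. Econom. Theory* 8, 1974.

[13] J. Peters, P. Bühlmann, N. Meinshausen. Causal inference by using invariant prediction: Identification and confidence intervals. *J. R. Stat. Soc. Ser. B* 78, 2016.

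[14] R. Renault, A. Trannoy. Protecting minorities through the average voting rule. *J. Public Econ. Theory* 7, 2005.

[15] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. arXiv:2010.05761, 2020.

[17] Y. Zhou, B. Li, H.-M. Hu, H. Wang, X. Zhang, R. Zhang. Is spurious correlation removal always learnable? arXiv:2606.12930, 2026.
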